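\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\nb}[1]{\|#1\|_{\B}}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\Tex}{T_{\rm exit}}
\newcommand{\Tbl}{T_{\rm blow}}

\title{\bf Bounded Prompts, Unbounded Iterates:\\ The Lifetime of Mini-Batch SGD in Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small enough step size keeps full-batch gradient descent on linear
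self-attention bounded. We show that no constant step size is safe for
mini-batch SGD, even when the prompts are bounded. We train all parameters of
the layer on independent in-context regression prompts with a density. For
every step size $\eta$ and batch size $m$, almost every run either explodes
doubly exponentially or collapses to zero, so there is no nontrivial
stationary law. For small $\eta$, almost every run explodes. With one head,
the logarithm of the time to explosion has order $m\eta^{-2}\log(1/\eta)$. For
clipped Gaussian prompts we find the exact constant and a sharp transition in
the weight decay $\lambda$. The critical value is
$\lambda_c=\eta\Lambda^2Y^2/2$ at every batch size, where $\Lambda$ is the
largest prompt curvature and $Y$ is the largest target. Above it, the iterates
are bounded forever. At $\lambda=\kappa\lambda_c$ with $\kappa<1$, they explode
at a time $T$ with
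\[
\log T\sim\frac{2\arcsin\sqrt\kappa}{\sqrt{\kappa(1-\kappa)}}\,
\frac{m\log(1/\eta)}{(\eta\Lambda Y)^2}\qquad(\eta\to0).
\]
\end{abstract}

\section{Introduction}
\label{sec:intro}

A transformer run can look stable for a long time and then diverge. Common
remedies include a smaller learning rate and weight decay \citep{wortsman}.
The first remedy rests on a natural expectation: with bounded data, some
learning rate should be small enough to be safe forever. Stochastic gradient
descent (SGD) would then settle into a stationary state, as much of its theory
assumes \citep{yaida}.

\citet{bala} studied mini-batch stability for in-context regression with one
linear self-attention layer. When the prompts share a spectral mode, training
reduces to a random map of a plane. That paper gives an exact criterion for
one batch to cross the stability ellipse, and a crossing bound for paths that
keep a margin. It also proves almost-sure escape on the balanced line, for one
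population at one step size. It leaves open what happens off that line and at
other step sizes, and it does not bound the erosion of the margin or the
unconditional escape time. We take up these questions without the reduction:
\emph{when the whole layer is trained on independent bounded prompts, is any
step size safe, and if not, how long does training last?}

The answer cannot be seen in the plane, where small steps are safe
(Proposition~\ref{prop:baseline}). The prediction is homogeneous in the
parameters, so a prompt whose prediction lies strictly between zero and its
target increases the parameter norm. In the plane all predictions are
multiples of one number, and such prompts disappear when that number is large.
With independent prompts they never disappear. At the scale of the stability
boundary they form a slab of probability about $\eta$. A batch drawn from the
slab raises the normalized squared norm by order $\eta^2$, and no batch can do
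more. This suggests that a crossing needs about $\eta^{-2}$ batches, each of
probability about $\eta^m$. To prove this, we must exclude cheaper routes
through unbalanced states, where the parameters are large and the predictions
are small. We must also show that the origin does not absorb the run, and that
the run does not always fall back after crossing.

Explicit schemes with superlinear drift are known to diverge under Gaussian
noise \citep{roberts,hjk}. Those arguments begin with an arbitrarily large
kick, which bounded prompts do not supply. The threshold $4$ and the norm
identity that we use come from work on the catapult phase
\citep{lewkowycz,meltzer}; \citet{liang} and \citet{moon} describe the
deterministic basin. For SGD, \citet{gess} quantify loss spikes in a model with
zero labels, where the curvature can only decrease below this threshold, and
\citet{hofmann} studies balancing under target noise. \citet{azizian} obtain
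times $e^{c/\eta}$ for transitions between critical sets. Our boundary recedes
as $\eta\to0$ and gives a different scale. \citet{nguegnang} bound the SGD
iterates of linear networks using a penalty of degree at least four, and note
that the unregularized case is open. Our slab mechanism is related to the
question of when successive projections onto hyperplanes stay bounded
\citep{aharoni,barany}. We know of no earlier proof of explosion at
arbitrarily small steps with bounded data in this model. Our
\textbf{contributions} are as follows.
\begin{itemize}[leftmargin=*,noitemsep]
\item Section~\ref{sec:model} bounds the speed at which any batch can erode the
stability margin (Lemma~\ref{lem:speed}).
\item Section~\ref{sec:explosion} proves explosion or collapse for every step
size, batch size and number of heads, and almost-sure explosion for small steps
(Theorem~\ref{thm:explosion}). On a fixed sample of $n$ prompts, a safe step
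size is at most of order $\log n/n$ (Corollary~\ref{cor:finite}).
\item Section~\ref{sec:lifetime} determines the order of the logarithm of the
unconditional escape time (Theorem~\ref{thm:lifetime}).
\item Section~\ref{sec:decay} gives the critical weight decay and the exact
lifetime constant (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Ambient mini-batch dynamics}
\label{sec:model}

Fix $d\ge2$, $N\ge2$ and a noise level $\sigma\ge0$. A prompt is a vector
$\omega=(w_\star,(x_j,\zeta_j)_{j\in\{1,\dots,N,q\}})$ with
$w_\star,x_j\in\R^d$ and $\zeta_j\in\R$. It determines
\[
y_j=\langle w_\star,x_j\rangle+\sigma\zeta_j,\qquad
E=\begin{pmatrix}x_1&\cdots&x_N&x_q\\y_1&\cdots&y_N&0\end{pmatrix},\qquad
G=\frac{EE^\top}{N}.
\]
The linear self-attention layer of \citet{zhang}, with $h$ heads, predicts
\[
f_\omega(\theta)=\sum_{i=1}^hv_i^\top GW_ix_q=\tfrac12\theta^\top H_\omega\theta,
\qquad v_i\in\R^{d+1},\quad W_i\in\R^{(d+1)\times d}.
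\]
Here $\theta=(v_i,W_i)_{i\le h}$ contains every parameter that affects the
prediction. The symmetric operator $H_\omega$ acts on each head by
$(v,W)\mapsto(GWx_q,Gvx_q^\top)$. We write $|\cdot|$ for Euclidean and Frobenius
norms and $\|\cdot\|$ for operator norms. Each SGD step draws $m$ fresh
independent prompts and sets
\[
\theta^+=(1-\eta\lambda)\theta-\eta\,\av{(f_\omega(\theta)-y_q)H_\omega\theta}.
\]
A bar denotes the batch average, and $\lambda\ge0$ is the weight decay.

\subsection{Bounded prompt laws}

\paragraph{Standing assumption.}
The law of $\omega$ has bounded support and a bounded density. The density is
bounded below by a positive constant on a closed ball $\B$ centered at zero.
Finally, $\E[y_qH_\omega]\ne0$.

\medskip
The last condition says that some prediction is correlated with the target.
An example is given by independent $w_\star,x_j,\zeta_j$, each uniform on a
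centered ball. To check the condition there, take $v=(0,\dots,0,1)$ and
$W=(I_d,0)^\top$, for which $\E[y_qf_\omega]>0$. Noiseless regression,
$\sigma=0$, is included.

\paragraph{Clipped Gaussian prompts.}
Let $\sigma>0$ and $N\ge d+1$. Draw $\omega$ from the standard Gaussian law, and
keep it only if
\[
\|G\|\le g,\qquad |x_q|\le\rho,\qquad |y_q|\le Y.
\]
We require $\rho^2<gN$ and $\E[y_qH_\omega]\neq0$. The second condition holds
for all large thresholds, by dominated convergence. The observed variables
$(x_j,y_j)_j$ have a density bounded above and below on the compact clipping
set. Replace the unobserved $w_\star$ by an independent uniform vector in the
unit ball, and define $\zeta_j$ by the label equation. This does not change the
dynamics, and the standing assumption then holds.

\subsection{Normalization and the stability boundary}

Let $\Lambda$ and $Y$ be the essential suprema of $\|G\||x_q|$ and $|y_q|$. Set
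\[
u=\sqrt\eta\,\Lambda\theta,\qquad \nu=\eta\Lambda Y,\qquad
\lambda_c=\tfrac12\eta\Lambda^2Y^2,\qquad \kappa=\lambda/\lambda_c,\qquad
\alpha=1-\eta\lambda=1-\tfrac12\kappa\nu^2.
\]
From now on $G$, $H$ and $f$ are divided by $\Lambda$, and we write $x=x_q$ and
$y=y_q/Y$. Thus $\|H\|=\|G\||x|\le1$ and $|y|\le1$, and the update is
\begin{equation}
\label{eq:sgd}
u^+=\alpha u-\av{eHu},\qquad e=f-\nu y,\qquad f=f_\omega(u)=\tfrac12u^\top Hu.
\end{equation}
Write $S=|u|^2$. With one head, $u=(v,W)$, we also write $P=|v|^2$ and
$Q=|W|^2$. Expanding the squares gives
\begin{gather}
S^+=\alpha^2S-4\alpha\av{ef}+|\av{eHu}|^2,\label{eq:S}\\
P^+=\alpha^2P-2\alpha\av{ef}+|\av{eGWx}|^2,\qquad
Q^+=\alpha^2Q-2\alpha\av{ef}+|\av{eGvx^\top}|^2.\label{eq:PQ}
\end{gather}

\begin{lemma}[Speed limit]
\label{lem:speed}
Let $\hat e=(\av{e^2})^{1/2}$. If $S<4\alpha$, every batch satisfies
\begin{equation}
\label{eq:speed}
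S^+\le\alpha^2S+4\alpha\nu\hat e-(4\alpha-S)\hat e^2
\le\alpha^2S+\frac{4\alpha^2\nu^2}{4\alpha-S}.
\end{equation}
\end{lemma}

We call the sphere $S=4$ the stability boundary. It meets the top spectral plane
of a prompt of maximal curvature in the zero-target ellipse of \citet{bala}. A
fixed initialization has $S=O(\eta)$, far inside it.

\begin{proposition}[Two settings in which small steps are safe]
\label{prop:baseline}
Let $\lambda=0$ and fix the initialization. For all small $\eta$, the iterates
are bounded in each of the following cases:
\textup{(a)} gradient descent on the population risk, with one head;
\textup{(b)} the shared-mode dynamics of \citet{bala}, for a finite prompt
collection and any sequence of batches.
\end{proposition}

\section{Mini-batch explosion at every step size}
\label{sec:explosion}

Let $M=\sup_{\omega\in\B}|f_\omega(u)|$ be the size of the prediction, so that
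$M\le S/2$. Define
\[
\Tex=\inf\{k:S_k\ge4\},\qquad
\Tbl=\inf\{k:M_k\ge2\text{ and }M_{j+1}\ge M_j^{3/2}\text{ for all }j\ge k\}.
\]
Then $\Tex\le\Tbl$. A run \emph{explodes} if $\Tbl<\infty$. In that case the
parameters and the population risk grow doubly exponentially.

Unless stated otherwise, positive constants $c,C,c_0,c_1,D$ depend only on the
model and the prompt law. A subscript $m$ allows dependence on the batch size.
We assume $\alpha\ge\frac12$ in the next three lemmas, which describe moderate,
large and small parameters in turn.

\begin{lemma}[Outward prompts]
\label{lem:outward}
If $M>0$, a single prompt satisfies
\begin{equation}
\label{eq:outward}
\Pr\bigl(-ef\ge c\nu\min\{M,\nu\}\bigr)\ge c\min\{1,\nu/M\}.
\end{equation}
If $\lambda=0$ and $m=1$, then $\Pr(S^+>S)\ge c\min\{1,\nu\}$ at every $u\ne0$.
\end{lemma}

\begin{lemma}[Growth of the prediction]
\label{lem:growth}
At every $u\neq0$, and for every $t>0$,
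\begin{align}
\Pr\bigl(M^+\le tS(M+\nu)\bigr)&\le C_mt^{1/D},\label{eq:E1}\\
\Pr\bigl(M^+\ge c_0S(M+\nu)\bigr)&\ge c_m.\label{eq:E2}
\end{align}
For fixed $m$, $\Pr(\Tbl=0)\to1$ as $M_0\to\infty$, uniformly in $\nu$.
\end{lemma}

\begin{lemma}[The origin repels]
\label{lem:origin}
Fix $\kappa\ge0$. There is $\nu_0>0$ such that the following holds for all
$\nu\le\nu_0$ and all $m$. Put
\[
k_0=\lceil m\nu^{-3/2}\rceil,\qquad \delta_0=e^{-10\nu k_0},\qquad
\Rcal=\{u:|u|\ge\delta_0\}.
\]
From any $u\notin\Rcal\cup\{0\}$, the mean time to reach $\Rcal$ is at most
$k_0\log(1/|u|)$.
\end{lemma}

\begin{theorem}[No safe step size]
\label{thm:explosion}
Let $\lambda=0$, and let the number of heads be arbitrary.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,nosep]
\item For every $\eta>0$, $m\ge1$ and $\theta_0\ne0$, almost every run either
explodes or converges to zero, and explosion has positive probability. The point
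mass at zero is the only stationary law.
\item There is $\eta_0>0$ such that, for every $\eta\le\eta_0$, $m\ge1$ and
$\theta_0\ne0$, almost every run explodes.
\end{enumerate}
\end{theorem}

Training fails under both alternatives in (a). The second is the stochastic
collapse of \citet{chen}. By (b), reducing the step size removes collapse and
makes explosion certain.

\begin{corollary}[Finite prompt collections]
\label{cor:finite}
Let $\lambda=0$ and draw $n\ge C$ independent prompts. With probability at least
$1-1/n$, the following holds for all $\eta\ge C\log n/n$, all $m$ and all
$\theta_0$. If batches are sampled with replacement from these prompts, then
$\{0\}$ is the only nonempty compact set mapped into itself by every batch, and
almost every run is unbounded or converges to zero.
\end{corollary}

Compact common invariant sets are the obstruction to escape that \citet{bala}
identifies on the balanced line. In the ambient model, enough data removes them
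at any fixed step size.

\section{The lifetime of a run}
\label{sec:lifetime}

We now take one head, fix $m$ and $\kappa$, and let $\eta\to0$. Put
\[
\ell=\log(1/\nu),\qquad \Xi=m\nu^{-2}\ell.
\]
By Lemma~\ref{lem:speed}, one step raises $S$ by at most
$\nu^2(b_\kappa(S)+o(1))$, where $b_\kappa(s)=4/(4-s)-\kappa s$. This function
is positive on $[0,4)$ exactly when $\kappa<1$. In that case define
\begin{equation}
\label{eq:I}
F(s)=\int_0^s\frac{dt}{b_\kappa(t)},\qquad
\Ical(\kappa)=F(4)=\int_0^4\frac{2\,ds}{4-\kappa s(4-s)}
=\frac{2\arcsin\sqrt\kappa}{\sqrt{\kappa(1-\kappa)}},
\end{equation}
with $\Ical(0)=2$. The middle expression comes from averaging the integrand at
$s$ and $4-s$. Thus a crossing takes at least about $\Ical(\kappa)\nu^{-2}$ steps.
The next result shows that each of these steps costs a factor of about $\nu^m$
in probability, whichever route the run takes.

\begin{proposition}[Unconditional crossing bound]
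\label{prop:barrier}
Let $h=1$. Fix $\kappa\in[0,1)$, $\gamma\in(0,1)$ and $0<\epsilon<s\le4-\epsilon$.
Let $\tau$ be the first time that $S$ leaves $[\epsilon,s]$. For small $\nu$,
uniformly over initial states with $S_0\in[\epsilon,s]$,
\[
\Pr(S_\tau>s)\le\exp\bigl(-\gamma\,\Xi\,[F(s)-F(S_0)-o(1)]\bigr),\qquad
\Pr(\tau>k)\le2^{1-k}e^{\gamma\Ical(\kappa)\Xi}.
\]
The same bounds hold if the dynamics uses a fixed $\kappa'\ge\kappa$. They need
only the support and density conditions and the bounds $\|H\|\le1$, $|y|\le1$.
\end{proposition}

\begin{theorem}[Order of the lifetime]
\label{thm:lifetime}
Let $h=1$ and $\lambda=0$. There is a constant $C$, independent of $m$, such that
for every fixed $m$, $\theta_0\ne0$ and $\epsilon>0$,
\[
\Pr\bigl((2-\epsilon)\Xi\le\log\Tex\le\log\Tbl\le C\,\Xi\bigr)\longrightarrow1
\qquad(\eta\to0).
\]
\end{theorem}

Up to a logarithm, the log-lifetime is therefore governed by $m/\eta^2$.
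Diffusion approximations of SGD depend instead on the ratio $m/\eta$.

\section{Critical weight decay and the exact lifetime}
\label{sec:decay}

\begin{theorem}[Sharp transition and exact constant]
\label{thm:exact}
Let $\lambda=\kappa\lambda_c$. Fix $\kappa$, $m$ and $\theta_0\ne0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,nosep]
\item If $\alpha>0$ and $\alpha^2+\nu^2\le1$, every batch maps the ball
$\{S\le2\alpha\}$ into itself. In particular, if $\kappa>1$ and $\eta$ is small,
every run is bounded.
\item Let $h=1$ and $0\le\kappa<1$. For every $\epsilon>0$,
$\Pr(\log\Tex\ge(\Ical(\kappa)-\epsilon)\Xi)\to1$ as $\eta\to0$.
\item Let $h=1$ and $0\le\kappa<1$, and let the prompts be clipped Gaussian. For
small $\eta$, almost every run explodes. For both $T=\Tex$ and $T=\Tbl$,
\[
\frac{(\eta\Lambda Y)^2}{m\log(1/\eta)}\,\log T\ \longrightarrow\
\frac{2\arcsin\sqrt\kappa}{\sqrt{\kappa(1-\kappa)}}
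\qquad\text{in probability as }\eta\to0.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for every law that satisfies the standing assumption.
Part (c) shows that neither the threshold nor the constant can be improved. The
dimension, context length and noise level enter these leading terms only through
$\Lambda Y$. Quadrupling the batch size compensates for doubling the step size,
to leading order in $\log T$. No batch size lowers the weight decay needed to
prevent explosion.

\paragraph{Location of the bottleneck.}
As $\kappa\uparrow1$, the integral in \eqref{eq:I} concentrates at $S=2$. This is
where the largest Gauss--Newton curvature of a prompt can first equal $2/\eta$.
The critical weight decay is thus set at the classical edge of stability,
although divergence begins at $S=4$.

\section{Discussion}
\label{sec:discussion}

Without weight decay, constant-step training of this attention layer is at best
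metastable. Its lifetime is very long at small step sizes, so stationary
approximations can remain accurate on practical horizons. Weight decay of order
$\eta$ makes the lifetime infinite. Our lifetime results are asymptotic and
concern one head, and we prove that the constant is attained only for clipped
Gaussian prompts. We do not settle the case $\kappa=1$, or whether collapse can
occur at larger steps under our assumption. Lifetimes for several heads, deeper
factorizations and softmax attention also remain open.

\appendix

\section{Polynomial estimates and the baseline results}
\label{app:poly}

All polynomials below have degree at most a fixed $D$ and take values in a
finite-dimensional normed space. For a polynomial $\Pi$ in $n$ prompts, let
$\nb{\Pi}=\sup_{\B^n}|\Pi|$.

\begin{lemma}
\label{lem:poly}
For $\Pi\ne0$ and $n$ independent prompts,
\[
\Pr(|\Pi|\le t\nb\Pi)\le C^nt^{1/D},\qquad \Pr(|\Pi|\ge\tfrac12\nb\Pi)\ge c_n>0.
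\]
For polynomials in one prompt, with $\Pi_1$ scalar,
$\nb{\Pi_1\Pi_2}\ge c\nb{\Pi_1}\nb{\Pi_2}$.
\end{lemma}

\begin{proof}
A norming functional reduces each claim to scalar polynomials. \citet{brudnyi}
prove that $\sup_V|\Pi|\le(4p\,{\rm vol}\,V/{\rm vol}\,A)^D\sup_A|\Pi|$ for a
convex body $V\subset\R^p$ and a subset $A$ of positive volume. Take for $V$ a
product of balls that contain the support, and for $A$ the sublevel set. The
density bound gives the first claim. Polynomials of norm one are uniformly
Lipschitz on $\B^n$, which gives the second. The third follows by compactness,
since a product of nonzero polynomials is nonzero.
\end{proof}

Let $\Fcal$ be the space of functions $\phi(\omega)=\langle\mathcal T[G],x\rangle$,
where $\mathcal T$ is a linear map from symmetric matrices to $\R^d$. Every
prediction lies in $\Fcal$, with $\mathcal T[G]=\sum_iW_i^\top Gv_i$.

\begin{lemma}[Sign changes]
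\label{lem:sign}
If $\mathcal T\ne0$, then $\phi$ takes both signs on
$\Gamma=\{\omega\in\operatorname{int}\B:\ \text{all }\zeta_j=0,\ y>0\}$.
Moreover, for $\phi\in\Fcal$ with $\nb\phi=1$ and $0<t\le c$,
\[
\Pr(t\le\phi\le2t,\ y\ge c)\ge ct.
\]
\end{lemma}

\begin{proof}
Suppose that $\phi\ge0$ on $\Gamma$. Set $x_2=\dots=x_N=0$ and
$z=(x_1,\langle w_\star,x_1\rangle)$. Take $x_q=t\xi$, divide by $t$ and let
$t\downarrow0$. For small $x_1$ and $w_\star\neq0$, this gives
$\langle\mathcal T[zz^\top],\xi\rangle\ge0$ whenever
$\langle w_\star,\xi\rangle>0$. So $\mathcal T[zz^\top]$ is a multiple of
$w_\star$. Adding to $w_\star$ a small nonzero vector orthogonal to $x_1$ leaves
$z$ unchanged. If $\langle w_\star,x_1\rangle\ne0$, it changes the line spanned by
$w_\star$. Hence $\mathcal T[zz^\top]=0$ for an open set of $z$, and
$\mathcal T=0$. The same argument applies to $-\phi$.

The set $\Gamma$ is connected. Indeed, moving $w_\star$ and $x_q$ linearly to
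their mean, and the other coordinates to zero, retracts it onto a punctured ball
of dimension $d\ge2$. Let $\nb{\phi_0}=1$. The subsets of $\Gamma$ where
$\phi_0|_\Gamma$ is locally nonnegative and locally nonpositive are relatively
open and nonempty. They are disjoint, since $\phi_0|_\Gamma$ is a nonzero
polynomial. So $\phi_0$ takes both signs arbitrarily near some point of $\Gamma$.

There is therefore a ball in $\B\cap\{y\ge c\}$ that contains two smaller balls of
equal radius, with $\phi<0$ on one and $\phi>2c$ on the other, for all $\phi$ near
$\phi_0$. Join them by parallel segments. Since $\phi$ is uniformly Lipschitz, it
lies in $[t,2t]$ on a length of order at least $t$ in each segment. Fubini's
theorem gives the bound near $\phi_0$. A finite cover of the unit sphere of
$\Fcal$ makes the constant uniform.
\end{proof}

In particular $y\notin\Fcal$. Also, the map $G\mapsto W^\top Gv$ is nonzero when
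$v$ and $W$ are. Compactness therefore gives
\begin{equation}
\label{eq:nondeg}
\nb e\ge c(M+\nu),\qquad\text{and}\qquad
c\sqrt{PQ}\le M\le\sqrt{PQ}\quad\text{if }h=1.
\end{equation}
Applying the second estimate to each head, with a unit vector in place of the
other factor, gives
\begin{equation}
\label{eq:nondeg2}
\nb{GWx}\ge c|W|,\qquad \nb{Gvx^\top}\ge c|v|,\qquad \nb{Hu}\ge c|u|.
\end{equation}

\begin{lemma}[Small predictions]
\label{lem:small}
For one head, $PQ>0$ and $0<\gamma<1$, we have
$\Pr(|f|\le t\sqrt{PQ})\le C_\gamma t^\gamma$.
\end{lemma}

\begin{proof}
Take $|v|=|W|=1$. By the density bound, we may assume that the blocks of $\omega$
are independent and uniform on balls. Put $A=(I_d,w_\star)$, $a=Av$ and
$b=AWx_q$. As a function of $(x_1,x_2)$, the prediction is quadratic. Its leading
part is a fixed multiple of $\sum_{j\le2}\langle a,x_j\rangle\langle b,x_j\rangle$.
Choose a unit vector $\xi$ with
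$|\langle a,\xi\rangle\langle b,\xi\rangle|\ge|a||b|/2$. On each plane
$(x_1+t_1\xi,x_2+t_2\xi)$, the set $\{|f|\le t\}$ is empty, a disc or an annulus,
of area at most $Ct/(|a||b|)$. Hence
\[
\Pr(|f|\le t)\le Ct^\gamma\,\E(|a||b|)^{-\gamma}
\le C_\gamma t^\gamma\,\E\bigl(|Av|\,\|AW\|\bigr)^{-\gamma},
\]
where the second step integrates over $x_q$. For a unit vector $z=(z',z'')$, we
have $Az=z'+z''w_\star$. If $|z''|$ is small, then $|Az|\ge\frac12$. Otherwise
$|Az|^{-2\gamma}$ has a uniformly integrable singularity, because $2\gamma<d$.
So $\E|Az|^{-2\gamma}\le C_\gamma$. Apply this to $v$ and to the normalized
largest column of $W$, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
In \eqref{eq:S}, use $\av{ef}\ge\hat e^2-\nu\hat e$ and
$|\av{eHu}|^2\le S\hat e^2$. Then maximize over $\hat e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:baseline}]
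(a) The step is $u^+=u-\nabla\mathcal L$, with $\mathcal L=\frac12\E e^2$.
Initially $S=O(\nu)$ and $\mathcal L=O(\nu^2)$. The Hessian has norm at most
$3S/2+\nu$. So, while $S\le\frac14$ and $\nu\le\frac14$, we have $S^+\le\frac12$
and $\mathcal L^+\le\mathcal L-\frac12|\nabla\mathcal L|^2$. By \eqref{eq:PQ},
each step changes $Q-P$ by at most $|\nabla\mathcal L|^2$, so the total change is
$O(\nu^2)$. By \eqref{eq:nondeg} and Lemma~\ref{lem:poly},
$PQ\le C\mathcal L=O(\nu^2)$. Thus $S\le|Q-P|+2\sqrt{PQ}=O(\nu)$ at all times, by
induction.

(b) The update is $(a,b)\mapsto(a-rb,b-ra)$ with
$r=\eta c_{\mathsf B}(ab-p_{\mathsf B})$, where $c_{\mathsf B}>0$ and
$p_{\mathsf B}$ are bounded over batches. It multiplies $a^2-b^2$ by $1-r^2$ and
sends $ab$ to $ab-r(a^2+b^2-rab)$. Fix $K\ge\sup|p_{\mathsf B}|$. On the compact
set $\{|ab|\le K,\ |a^2-b^2|\le K\}$, for small $\eta$, we have $|r|\le1$, and the
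new product is a convex combination of $ab$ and $p_{\mathsf B}$. This set is
therefore invariant.
\end{proof}

\section{Proofs of the explosion results}
\label{app:explosion}

\begin{proof}[Proof of Lemma~\ref{lem:outward}]
Apply Lemma~\ref{lem:sign} to $\phi=f/M$, with $t=c\min\{1,\nu/(4M)\}$. On the
resulting event, $tM\le f\le\nu y/2$ and $y\ge c$. Hence
$-ef=(\nu y-f)f\ge c\nu tM/2$, which proves \eqref{eq:outward}.

For the second claim, Lemma~\ref{lem:poly}, \eqref{eq:nondeg} and
\eqref{eq:nondeg2} give $\nb{eHu}\ge c(M+\nu)|u|$. If $M\ge C$, then
$|eHu|\ge3|u|$ with probability at least $c$, and this forces $S^+>S$. If
$0<M<C$, use \eqref{eq:outward} in \eqref{eq:S}. If $M=0$, then
$S^+=S+|eHu|^2>S$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The new prediction is a polynomial $\Pi$ in the batch, with values in
$(\Fcal,\nb\cdot)$, and $|\Pi|=M^+$. Its degree does not depend on $m$. Fix
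$\omega\in\B$ and $s\in[0,1]$. Let the batch consist of $m$ copies of the prompt
obtained by multiplying every $x_j$ and $\zeta_j$ in $\omega$ by $s$. This prompt
lies in $\B$, and the scaling multiplies $H$ by $s^3$ and $y$ by $s$. With $f,y,H$
evaluated at $\omega$, we get $u^+=\alpha u-(s^6f-s^4\nu y)Hu$, and so
\[
f_\omega(u^+)=\alpha^2f-\alpha(s^6f-s^4\nu y)|Hu|^2
+\text{terms of degree $8$, $10$ and $12$ in $s$}.
\]
Each coefficient of this polynomial in $s$ is at most $C\nb\Pi$ in absolute value.
Take the supremum over $\omega$ of the coefficients of $s^4$ and $s^6$. The product
bound and \eqref{eq:nondeg2} give $\nb\Pi\ge2c_0S(M+\nu)$. Now \eqref{eq:E1} and
\eqref{eq:E2} follow from Lemma~\ref{lem:poly}.

Since $S\ge M$, \eqref{eq:E1} gives $\Pr(M^+<M^{3/2})\le C_mM^{-1/(2D)}$. For
$M_0\ge2$, summing over the first failure gives
$\Pr(\Tbl>0)\le C_m\sum_{k\ge0}M_0^{-(3/2)^k/(2D)}$. This tends to zero.
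\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:origin}]
We use a quantitative form of the irreducibility argument for random matrix
products \citep{furstenberg}. Write $k=k_0$ and $t=\nu k\ge m\nu^{-1/2}$. All
$o(1)$ terms in this proof are uniform in $m$.

\emph{Linearization.} Let $L_i=\alpha I+\nu\av{yH}$ be the linear part of step
$i$, so that $\|L_i-I\|\le2\nu$. The remaining part, $-\av{fH}$, has norm at most
$S$. Let $|u_0|\le\delta_0$. By induction, $S_i\le e^{-14t}\le\nu$ for $i\le k$,
and
\begin{equation}
\label{eq:lin}
e^{-4t}\le\frac{|u_k|}{|u_0|}\le e^{3t},\qquad
|u_k-L_k\cdots L_1u_0|\le ke^{-11t}|u_0|\le|u_0|.
\end{equation}
The $L_i$ act identically on all heads. We study them on one head, whose dimension
we call $J$.

\emph{Irreducibility.} By Lemma~\ref{lem:sign}, the tensors $G\otimes x$ with
$\omega\in\B$ span the product of the symmetric matrices with $\R^d$. A subspace
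invariant under all these $H_\omega$ is thus invariant under
$H_{G,x}(v,W)=(GWx,Gvx^\top)$ for every symmetric $G$ and every $x$. For
orthonormal $x,x'$, we have $H_{I,x'}^2H_{I,x}(v,W)=(Wx,0)$. So a nonzero
invariant subspace contains some $(v,0)\neq0$. It then contains every
$(0,Gvx^\top)$, hence every $(0,W)$, and hence the whole space.

Consequently, for unit vectors $\xi,z$, at least one of the polynomials
$\langle\xi,y_jH_j\cdots y_1H_1z\rangle$, $0\le j\le J$, is nonzero. Here the
indices refer to separate prompts $\omega_1,\dots,\omega_j$. By compactness, one
of them has norm at least $c$. Let batch $i\le j$ consist of $m$ copies of
$\omega_i$ or of the zero prompt, and let later batches be zero. An alternating
sum of $\langle\xi,L_J\cdots L_1z\rangle$ over these choices recovers that
polynomial, multiplied by $\alpha^{J-j}\nu^j$. Therefore
\begin{equation}
\label{eq:irr}
\nb{\langle\xi,L_J\cdots L_1z\rangle}\ge c\nu^J.
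\end{equation}

\emph{Growth.} The matrix $\E[yH]$ is symmetric and block off-diagonal, so
$a=\|\E[yH]\|>0$ is an eigenvalue. Let $z_0$ be a unit eigenvector. Put
$\mu=\alpha+\nu a\ge1$ and $L=L_k\cdots L_{J+1}$. Independence gives
\[
\E Lz_0=\mu^{k-J}z_0,\qquad \E|Lz_0|^2\le(\mu^2+\nu^2/m)^{k-J}.
\]
Since $k\nu^2/m=o(1)$, Chebyshev's inequality gives
$\|L\|\ge\frac12\mu^{k-J}\ge e^{7at/8}$ with probability $1-o(1)$. A top right
singular vector $\xi$ of $L$ is independent of $L_1,\dots,L_J$. By \eqref{eq:irr}
and Lemma~\ref{lem:poly},
\[
\Pr\bigl(|\langle\xi,L_J\cdots L_1z\rangle|\le e^{-at/4}\bigr)
\le C^m(\nu^{-J}e^{-at/4})^{1/D}=o(1).
\]
Thus $|L_k\cdots L_1z|\ge e^{5at/8}$ with probability $1-o(1)$. Apply this to the
direction of the largest head of $u_0$. By \eqref{eq:lin},
$|u_k|\ge e^{at/2}|u_0|$ with probability $1-o(1)$, and
$\E\log(|u_k|/|u_0|)\ge at/4\ge1$.

Observe the run every $k$ steps, and stop when it is in $\Rcal$. Up to and
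including that time, $|u|\le e^{3t}\delta_0\le1$. Optional stopping bounds the
mean number of blocks by $\log(1/|u_0|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explosion}]
Let $p(u)$ be the probability of explosion from $u$. By \eqref{eq:E1},
$\Pr(M^+\ge\sqrt S)\to1$ as $S\to\infty$. Lemma~\ref{lem:growth} then gives
$p(u)\to1$ as $|u|\to\infty$.

Fix $u\ne0$. Consider the states reachable from $u$ by batches that each repeat
one prompt in the support. The closure of this set is invariant under such
batches. If it were bounded, it would contain a point of maximal norm, contrary to
Lemma~\ref{lem:outward}. So a finite sequence of batches takes $u$ into an open
set on which $p\ge\frac12$. By continuity, nearby sequences do the same for nearby
states, and these sequences have positive probability. Thus $p$ is bounded below
near $u$. By compactness, it is bounded below on $\{|u|\ge\delta\}$ for every
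$\delta>0$.

Explosion is a shift-invariant event. By L\'evy's zero--one law, $p(u_k)\to0$ on
almost every run that does not explode. On such a run $u_k\to0$. The probability
of lying in a fixed compact annulus therefore tends to zero, so a stationary law
gives every such annulus zero mass. This proves (a).

For (b), \eqref{eq:E1} shows that the run almost surely never hits zero. By
Lemma~\ref{lem:origin}, it visits $\Rcal$ infinitely often. It cannot converge to
zero, so it explodes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The single-prompt sets $\{\omega:S^+>S\}$, indexed by $(u,\nu)$, are positivity
sets of polynomials of bounded degree. They form a class of bounded VC dimension.
By the $\varepsilon$-net theorem \citep{haussler}, with probability at least
$1-1/n$ the sample meets every member that has probability at least $C\log n/n$.
Enlarge $C$ and apply Lemma~\ref{lem:outward}. For each $u\neq0$ and
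$\eta\ge C\log n/n$, some sampled prompt strictly increases the norm, and so does a
batch of $m$ copies of it. This excludes nontrivial compact invariant sets. As in
the preceding proof, for each $K$ and $\delta>0$, the probability of ever
exceeding norm $K$ is bounded below on $\{|u|\ge\delta\}$. By L\'evy's law, almost
every run that never exceeds $K$ tends to zero.
\end{proof}

\section{Proofs of the lifetime bounds}
\label{app:lifetime}

In this appendix $h=1$ and $m$ is fixed. We write $\Delta$ for a one-step
increment.

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Constants in this proof may depend on $m,\epsilon,\gamma,\kappa,\kappa'$. Set
$\beta=\gamma\Xi$, $\varrho=\ell^{-2}$ and $\delta=\ell^{-5}$, and define
\[
Z=S-2(1-\varrho)\min\{P,Q\}+\delta=\varrho S+(1-\varrho)|Q-P|+\delta,
\]
\[
U=e^{\beta F(S)},\qquad V=e^{\beta F(Z)}.
\]
The function $U$ controls states where both factors are large, and $V$ controls
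unbalanced states. We claim that
\begin{equation}
\label{eq:drift}
\E[U^++V^+]=o(1)\,(U+V)\qquad\text{uniformly for }\epsilon\le S\le4-\epsilon.
\end{equation}
On $[0,4-\epsilon/2]$ we have $c\le F'\le C$. Lemma~\ref{lem:speed} gives
\begin{equation}
\label{eq:inc}
\Delta S\le C\nu^2-\tfrac\epsilon4\hat e^2,\qquad
F(S^+)\le F(S)+(1+o(1))\nu^2.
\end{equation}
We treat $P\le Q$, so that $Q\ge\epsilon/2$. The other case is the same with the
factors exchanged.

\emph{The term $U^+$ when $P\ge\delta/4$.} Let $C'$ be large. If some prompt in
the batch has $|f|>C'\nu$, then $\Delta S\le-\nu^2$ by \eqref{eq:inc}, and
$U^+\le e^{-c\ell}U$. Fix $\gamma'\in(\gamma,1)$. By Lemma~\ref{lem:small}, the
probability that all $m$ prompts have $|f|\le C'\nu$ is at most
$(C\nu\ell^{5/2})^{\gamma'm}$. On that event, \eqref{eq:inc} gives
$U^+\le\nu^{-\gamma m(1+o(1))}U$. Hence $\E U^+=o(U)$.

\emph{The term $U^+$ when $P<\delta/4$.} Here
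$Z\ge S+\delta/2\ge S^++\delta/4$. So $U^+\le e^{-c\beta\delta}V=o(V)$.

\emph{The term $V^+$ when $P\le\ell^{-3}$.} We have $\hat e\le\sqrt{PQ}+\nu=o(1)$
and $Q-P\ge\epsilon/2$, so $Q^+>P^+$. Put $\Pi=\av{eGWx}$. By \eqref{eq:PQ},
$\Delta(Q-P)\le P\hat e^2-|\Pi|^2$. Since $P\le\varrho\epsilon/4$,
\eqref{eq:inc} yields $\Delta Z\le C\varrho\nu^2-\frac12|\Pi|^2$. Therefore
\[
V^+\le V\exp\bigl(C/\ell-c\,\ell\,|\Pi|^2/\nu^2\bigr).
\]
Restricting to batches of equal prompts gives $\nb\Pi\ge\nb{eGWx}\ge c\nu$. By
Lemma~\ref{lem:poly}, $|\Pi|\ge\nu\ell^{-1/4}$ with probability $1-o(1)$. Hence
$\E V^+=o(V)$.

\emph{The term $V^+$ when $P>\ell^{-3}$.} If $\hat e\le\ell^{-2}$, then
$|u^+-u|\le3\ell^{-2}$, so $\min\{P^+,Q^+\}\ge\ell^{-3}/2$. If $\hat e>\ell^{-2}$,
then $\Delta S\le-\epsilon\ell^{-4}/8$. In both cases $Z^+\le S-\delta$, and
$V^+\le e^{-c\beta\delta}U=o(U)$.

This proves \eqref{eq:drift}. For small $\nu$, the process $2^k(U_k+V_k)$ stopped
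at $\tau$ is a nonnegative supermartingale. Its initial value is at most
$2e^{\beta F(S_0+\delta)}$. Both bounds follow from Markov's inequality, because
$U\ge1$ always and $U\ge e^{\beta F(s)}$ when $S>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}\textup{(b)} and of the lower bound in
Theorem~\ref{thm:lifetime}]
Fix a small $\epsilon>0$. For small $\eta$ we have $S_0<\epsilon$. By
Lemma~\ref{lem:speed}, every excursion above $\epsilon$ starts with
$S\le2\epsilon$. At most $K$ excursions start by time $K$. By
Proposition~\ref{prop:barrier} and the Markov property,
\[
\Pr(\Tex\le K)\le K\exp\bigl(-\gamma\,\Xi\,[F(4-\epsilon)-F(2\epsilon)-o(1)]\bigr).
\]
Take $\gamma$ close to one and $\epsilon$ close to zero.
\end{proof}

\subsection{The upper bound}

Say that a passage from one set to another has \emph{cost} $B$ if, uniformly over
starting points in the first set, the run reaches the second within
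$O(\nu^{-2}\ell)$ steps with probability at least $e^{-(B+o(1))\Xi}$. Costs of
successive passages add, by the strong Markov property. Put $R=\max\{1,1/c_0\}$,
which does not depend on $m$.

\begin{lemma}[Repeated attempts]
\label{lem:renewal}
Suppose that the passage from $\Rcal$ to $\{M\ge R\}$ has cost $B$. Fix
$\theta_0\ne0$. For small $\eta$, almost every run explodes. Moreover,
$\Pr(\log\Tbl\le(B+\epsilon)\Xi)\to1$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
When $M\ge R$, \eqref{eq:E2} shows that $M$ at least doubles with probability at
least $c_m$. So from any point of $\Rcal$, the run reaches $\{M\ge1/\nu\}$ within
$K=O(\nu^{-2}\ell)$ steps with probability at least $p=e^{-(B+o(1))\Xi}$. Let
$\tau$ be the hitting time of this set. By Lemma~\ref{lem:growth}, given
$\tau<\infty$, we have $\Tbl\le\tau$ with probability $1-o(1)$.

For $u\in\Rcal$, \eqref{eq:E1} and $S^+\ge M^+$ give
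$\E\log_+(1/|u^+|)\le\log(1/(\delta_0^2\nu))+C_m$. By Lemma~\ref{lem:origin}, the
mean return time to $\Rcal$ is at most $\nu^{-3}$ for small $\nu$. Also
$u_0\in\Rcal$ for small $\eta$. Divide time into rounds of $K$ consecutive returns
to $\Rcal$. Given the past, a round has mean length at most $K\nu^{-3}$, and it
reaches $\{M\ge1/\nu\}$ with probability at least $p$. Hence
$\E\tau\le K\nu^{-3}/p$, and Markov's inequality gives the second claim. The
probability of explosion is at least $p/2$ throughout $\Rcal$, and the run visits
$\Rcal$ infinitely often. L\'evy's law gives the first claim.
\end{proof}

\begin{lemma}[Slow ascent]
\label{lem:slow}
There is $c_1>0$ such that, for each fixed $z>0$ with $\kappa z\le c_1/2$, the
passage from $\Rcal$ to $\{\sqrt{PQ}\ge z\}$ has cost $2z/c_1$. It uses at most
$(2z/c_1+o(1))\nu^{-2}$ steps.
\end{lemma}

\begin{proof}
Put $X=\sqrt{PQ}$. By \eqref{eq:E2}, one step gives $X\ge c_0\delta_0^2\nu$ with
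probability at least $c_m$. After that, require every prompt to satisfy the event
in \eqref{eq:outward}. While $X\le z$, each such batch has probability at least
$(c\nu/z)^m$. By \eqref{eq:PQ} and \eqref{eq:nondeg}, both $P^+-\alpha^2P$ and
$Q^+-\alpha^2Q$ are at least $c_1\nu\min\{X,\nu\}$. By the Cauchy--Schwarz
inequality and $\alpha^2\ge1-\kappa\nu^2$,
\[
X^+\ge\alpha^2X+c_1\nu\min\{X,\nu\}\ge X+\tfrac12c_1\nu\min\{X,\nu\}.
\]
So $X$ reaches $\nu$ in $O(\nu^{-3/2})$ steps, and then reaches $z$ in at most
$2z/(c_1\nu^2)+1$ further steps.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lifetime}]
By \eqref{eq:nondeg}, there is $z$, independent of $m$, such that $\sqrt{PQ}\ge z$
implies $M\ge R$. Apply Lemmas~\ref{lem:slow} and~\ref{lem:renewal} with
$\kappa=0$.
\end{proof}

\section{Proofs of the sharp transition and the exact constant}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}\textup{(a)}]
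The last expression in \eqref{eq:speed} increases with $S$. At $S=2\alpha$ it equals
$2\alpha(\alpha^2+\nu^2)\le2\alpha$. For $\kappa>1$ and small $\nu$, we have
$\alpha^2+\nu^2=1-(\kappa-1)\nu^2+\kappa^2\nu^4/4\le1$ and $S_0\le2\alpha$.
\end{proof}

It remains to prove (c). From now on the prompts are clipped Gaussian, $h=1$ and
$\kappa<1$. Here $\Lambda=g\rho$. We split this factor, dividing the original $G$
by $g$ and $x_q$ by $\rho$. Then $(G,x,y)$ has a density bounded below on
\[
\mathcal C=\{(1-c)I\preceq G\preceq I,\ |x|\le1,\ |y|\le1\}.
\]
Indeed, since $\rho^2<gN$, the Gram matrix of the $N$ context tokens ranges over a
compact set of positive definite matrices on $\mathcal C$. For $N\ge d+1$, the image
of Lebesgue measure under the Gram map has a positive continuous density there,
proportional to $\det^{(N-d-2)/2}$.

\subsection{Ascent at the speed limit}

Equality in \eqref{eq:speed} needs $|Hu|=|u|$ and $f=O(\nu)$ at the same time. This
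is possible when $G=I$, $x=\xi$ and $W=w\xi^\top$, with $w$ nearly orthogonal to $v$.
We show that the run can stay close to such states throughout the ascent. Call
$u=(v,W)$ \emph{aligned} if, for some unit vector $\xi$, the vectors $v$ and $W\xi$
are nonzero and orthogonal.

\begin{lemma}[Fast ascent]
\label{lem:fast}
For each $\epsilon'>0$ there is $\epsilon_1\in(0,\frac1{10})$ with the following
property. Every aligned $u^*$ with $|u^*|^2<\epsilon_1$ has a neighborhood from which
the passage to $\{M\ge R\}$ has cost $\Ical(\kappa)+\epsilon'$.
\end{lemma}

\begin{proof}
\emph{The target residual.} Choose $R'\ge4$ such that $S\ge R'$ and $|Q-P|\le1$
imply $M\ge R$. For $L\ge R'$, let $r(s)=2/(4-s)$ when $s\le4-2/L$, and $r(s)=L$
otherwise. Put
\[
\tilde b(s)=4r(s)-(4-s)r(s)^2-\kappa s.
\]
This Lipschitz function equals $b_\kappa$ on $[0,4-2/L]$, and it is at least $2L-R'$
on $[4-2/L,R']$. Fix $L$ so large that
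$\int_0^{R'}ds/\tilde b(s)<\Ical(\kappa)+\epsilon'/2$. We follow the run until
$S\ge R'$, for at most $K=\lceil(\Ical(\kappa)+\epsilon')\nu^{-2}\rceil$ steps.
Constants in $O(\cdot)$ depend only on $L,R',\kappa,\epsilon'$.

Let $\xi$ be the vector associated with $u^*$. For every state write $w=W\xi$ and
$W_\perp=W-w\xi^\top$, and put $a_0=\frac12\min\{|v^*|,|w^*|\}$. We choose
$\epsilon_1$ small, then $\delta\le\epsilon_1$ small compared with $a_0^2$, and then
$\nu$ small compared with $\delta^3$. The neighborhood is
\[
\{S<\epsilon_1,\ |v|>a_0,\ |w|>a_0,\ |\langle v,w\rangle|<\delta^3\}.
\]
At a given state, let $r=r(S)$, and let $\chi=\pm1$ be the sign of
$\langle v,w\rangle$, with $\chi=1$ at zero. Call a prompt \emph{good} if
\[
\|G-I\|\le\delta,\quad |x-\xi|\le\delta,\quad |y+\chi|\le\delta,\quad
|e-\chi r\nu|\le\delta\nu,\quad \chi\psi\ge0,
\qquad\text{where }\psi=v^\top GW_\perp x.
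\]

\emph{Good batches complete the ascent.} For a batch of good prompts,
\[
-\av{ef}=\nu^2(r-r^2+O(\delta)),\quad
\av{eGWx}=\nu(\chi rw+O(\delta)),\quad
\av{eGvx^\top}=\nu(\chi rv\xi^\top+O(\delta)).
\]
The cross term in $|W_\perp^+|^2$ is $-2\alpha\av{e\psi}\le0$. Hence
$\Delta|W_\perp|^2\le O(\delta\nu^2)$, and $|W_\perp|^2=O(\epsilon_1)$ for all $K$
steps. Now \eqref{eq:PQ} gives
\begin{align*}
\Delta P&=\nu^2\bigl(2r-2r^2+r^2Q-\kappa P+O(\epsilon_1)\bigr),\\
\Delta Q&=\nu^2\bigl(2r-2r^2+r^2P-\kappa Q+O(\epsilon_1)\bigr).
\end{align*}
Subtracting shows that $|Q-P|=O(\epsilon_1)$ throughout. Adding gives
$\Delta S=\nu^2(\tilde b(S)+O(\epsilon_1))$. So each step increases
$\int_0^Sds/\tilde b(s)$ by $(1+O(\epsilon_1))\nu^2$. For small $\epsilon_1$, the run
reaches $S\ge R'$, and hence $M\ge R$, within $K$ steps.

The bounds $|v|,|w|>a_0$ persist. While $S\le\frac14$, we have
$r\in[\frac12,\frac8{15}]$ and $2r-2r^2>0.49$, so both $P$ and
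$|w|^2=Q-|W_\perp|^2$ increase. Afterwards both exceed
$\frac18-O(\epsilon_1)>a_0^2$. The bound $|\langle v,w\rangle|<\delta^3$ also
persists, because
\[
\Delta\langle v,w\rangle=-\chi r\nu(|v|^2+|w|^2)+O(\delta\nu)
\]
has sign $-\chi$ and size $O(\nu)$.

\emph{A prompt is good with probability of order at least $\nu$.} Fix a state on
this path. Put $\Theta=(vw^\top+wv^\top)/(|v||w|)$, so that $\|\Theta\|\le2$ and
$|\Theta|\ge1$. Decompose $G=G_0+t\Theta$ orthogonally, which means that
$v^\top G_0w=0$. Restrict to
\[
\|G_0-(1-\tfrac\delta2)I\|\le\delta^2,\qquad |x|\le1,\quad |x-\xi|\le\delta^2,\qquad
|y|\le1,\quad |y+\chi|\le\delta.
\]
The matrix $(1-\frac\delta2)I$ is within $O(\delta^3/a_0^2)\le\delta^2/2$ of the
hyperplane of allowed $G_0$. So this set of $(G_0,x,y)$ has volume bounded below in
terms of $\delta$. It is symmetric under reversing the component $x_\perp$ of $x$
orthogonal to $\xi$. For $|t|\le\delta/8$, the triple $(G,x,y)$ lies in $\mathcal C$
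and satisfies the first three conditions for a good prompt.

We have $\psi=\psi_0+t\psi_1$ and $f=\varphi t+\psi$, where
\[
\psi_0=v^\top G_0W_\perp x,\qquad \psi_1=v^\top\Theta W_\perp x,\qquad
\varphi=\langle\xi,x\rangle\,v^\top\Theta w\in[a_0^2/2,R'].
\]
Both $\psi_0$ and $\psi_1$ are $O(\delta^2)$ and odd in $x_\perp$. Use $f$ as a
coordinate in place of $t$. The Jacobian is bounded above and below, and
\[
t=\frac{f-\psi_0}{\varphi+\psi_1},\qquad
\psi=\frac{\varphi\psi_0+f\psi_1}{\varphi+\psi_1}.
\]
Given $y$, the fourth condition confines $f$ to an interval of length $2\delta\nu$ on
which $f=O(\nu)$. On that interval $|t|=O(\delta^2/a_0^2)\le\delta/8$. For fixed $f$,
the numerator of $\psi$ is odd in $x_\perp$ and the denominator is positive. So the
fifth condition holds on at least half of the volume.

A prompt is therefore good with probability at least $c'\nu$, where $c'>0$ does not
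depend on $\nu$ or on the state along the path. All the batches are good with
probability at least $(c'\nu)^{mK}=e^{-(\Ical(\kappa)+\epsilon'+o(1))\Xi}$.
\end{proof}

\subsection{Reaching an aligned state}

\begin{lemma}[Steering]
\label{lem:steer}
Let $v,W\ne0$ and $S<1$. Consider the maps $u\mapsto u-fHu$, with $(G,x)$ as in
$\mathcal C$. The closure of the set reachable from $u$ by these maps contains an
aligned state $u^*$ with $|u^*|\le|u|$.
\end{lemma}

\begin{proof}
By \eqref{eq:speed} with $\nu=0$, each map gives $S^+\le S-3f^2$. We first arrange
that $v$ and $W\xi$ are linearly independent for some unit $\xi$. If there is no such
$\xi$, then $W=vz^\top$ with $z\ne0$. Take one step with $Gv$ not parallel to $v$, and
with $x$ neither parallel nor orthogonal to $z$. Then
$f=v^\top Gv\,\langle z,x\rangle\ne0$, so $W^+=vz^\top-fGvx^\top$ has rank two. Also
$|v^+-v|\le|v||W|^2<|v|$, so $v^+\ne0$. A suitable $\xi$ now exists.

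Next repeat the step with $G=I$ and $x=\xi$. With $w=W\xi$, it reads $v^+=v-fw$ and
$w^+=w-fv$, where $f=\langle v,w\rangle$. We have $\sum_kf_k^2\le\frac13$ and
$v^+\wedge w^+=(1-f^2)\,v\wedge w$. Thus $f_k\to0$, while $|v_k\wedge w_k|$ stays
bounded below. Every limit point is aligned.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}\textup{(c)}]
Fix $\epsilon'>0$, and take $\epsilon_1$ from Lemma~\ref{lem:fast}. Put
$C_1=1+6/c_1$, and choose $0<\epsilon\le\min\{\epsilon',c_1/2\}$ with
$C_1\epsilon<\epsilon_1$. We construct a passage from $\Rcal$ to $\{M\ge R\}$ in five
stages, and stop early if that set is reached.

\emph{Stage 1: to $\Rcal\cap\{S<2R\}$.} While $S\ge2R$, \eqref{eq:E2} gives
$M^+\ge2(M+\nu)$ with probability at least $c_m$. Such steps end in $\Rcal$, because
$S^+\ge2M^+\ge4\nu$. After $O(\ell)$ of them, either $M\ge R$ or $S<2R$. The cost is
zero.

\emph{Stage 2: to $\Rcal\cap\{S<\epsilon\}$.} Put $\vartheta=(4R)^{-1/2}$. Condition
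every prompt to lie in a fixed small centered ball on which $\|H\|\le\vartheta$. The
variables $\vartheta u$, $H/\vartheta$ and $\vartheta\nu$ satisfy \eqref{eq:sgd}, with
$\kappa'=\kappa/\vartheta^2$ and initial squared norm at most $\frac12$. Apply
Proposition~\ref{prop:barrier} to them on $[\vartheta^2\epsilon,1]$. With conditional
probability at least $\frac12$, the run leaves this interval through its lower end
within $C'\gamma\Xi$ steps, where $C'$ does not depend on $\gamma$. The last step has
$|u^+|\ge(\alpha-\frac12-\nu)|u|\ge|u|/4$, so it ends in $\Rcal$. The conditioning
event for these steps has probability at least $c^{\,mC'\gamma\Xi}$. For small
$\gamma$, the cost is at most $\epsilon$.

\emph{Stage 3: to $\mathcal K=\{\sqrt{PQ}\ge\epsilon,\ S\le C_1\epsilon\}$.} Apply
Lemma~\ref{lem:slow} with $z=\epsilon$. The cost is $2\epsilon/c_1$, and there are at
most $3\epsilon/(c_1\nu^2)$ steps. By Lemma~\ref{lem:speed}, each raises $S$ by at
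most $2\nu^2$. So the passage ends in $\mathcal K$.

\emph{Stage 4: to a neighborhood of an aligned state.} For $u\in\mathcal K$,
Lemma~\ref{lem:steer} gives a finite sequence of prompts that, at $\nu=0$, takes $u$
into one of the neighborhoods of Lemma~\ref{lem:fast}. By continuity, the same holds
for nearby states, for small $\nu$, and for batches whose prompts are all near the
prescribed ones. The compact set $\mathcal K$ is covered by finitely many such sets
of nearby states. This stage thus takes a bounded number of steps, has probability
bounded below, and uses finitely many aligned states. The cost is zero.

\emph{Stage 5: to $\{M\ge R\}$.} By Lemma~\ref{lem:fast}, the cost is
$\Ical(\kappa)+\epsilon'$.

The total cost is at most $\Ical(\kappa)+(2+2/c_1)\epsilon'$, and $\epsilon'$ is
arbitrary. Lemma~\ref{lem:renewal} gives almost-sure explosion and the upper bound on
$\log\Tbl$. Part (b) gives the matching lower bound on $\log\Tex$. Since
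$\Tex\le\Tbl$ and $\ell\sim\log(1/\eta)$, the theorem follows.
\end{proof}

\end{document}
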